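# From Doob to the Iterated Logarithm: On the price of keeping a single prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritov (2025) proved that if some estimator attains a rate $\epsilon_n$ uniformly, then so does every posterior, on average over its prior. We determine what happens at a fixed parameter and along a single sample path. The setting is any i.i.d. model, any prior and any separable metric loss, and the estimator need attain its rate only pointwise and in probability.

At almost every parameter the posterior contracts almost surely at the rate $\epsilon_{n/\log\log n}$. Outside a set of sample sizes of logarithmic density zero it attains $\epsilon_n$ itself. For polynomial rates it is also calibrated, so that slightly widened credible sets have their nominal coverage on logarithmic average. The iterated logarithm cannot be removed, even for convergence in probability and even for coin tossing, which refutes a published root-$n$ version of Doob's theorem. For asymptotically normal estimators we find the exact constants.

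We also count the priors needed to estimate all the functionals $\int f^{2\gamma}w$ of an $\alpha$-Hölder density. The root-$n$ rate takes $\exp\{\Theta(n^{1/(2\alpha)})\}$ of them.

## 1 Introduction and summary

A statistician whose prior expresses beliefs has one prior. She keeps it when more data arrive, and she keeps it when asked a new question about the same data. Ritov (2025), who calls her an S-Bayesian, gives a result in her favor and a result against her. His Theorem 2.2.1, the persistence theorem, says that a rate attained uniformly by some estimator is attained by every posterior, outside a set of small prior probability. His Theorem 3.3.2 concerns the functionals $\int f^{2\gamma}w$ of a rough density. It says that a prior chosen without regard to $\gamma$ and $w$ falls well short of the root-$n$ rate somewhere in the model.

The persistence theorem treats one sample size at a time. Its exceptional set may move with $n$ and return to almost every parameter infinitely often. Doob (1949) has a single null set, but no rate. Ritov, Bickel, Gamst and Kleijn (2014, Section 7) assert that one can have both: a uniformly root-$n$ consistent estimator should make every posterior root-$n$ consistent on a set of prior probability one. We show that this assertion is false.

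The closest results we know for arbitrary priors are those of Cifarelli, Dolera and Regazzini (2016) and Dolera and Regazzini (2019). They obtain almost sure upper bounds, of iterated logarithm type, on the distance of the posterior from the empirical measure or from a parametric estimate. Their general transfer principle assumes an estimator with an almost sure rate and a maximal moment bound. On the negative side, Cox (1993) and Freedman (1999) found that the coverage of nonparametric credible sets can oscillate forever, although the truth is drawn from the Gaussian prior in use.

We assume only an estimator whose error is $O_P(\epsilon_n)$ at almost every parameter. There are no conditions on prior mass, entropy or domination. Our conclusions are the following.

1. **At all sample sizes**, the posterior is as accurate, up to a constant, as the estimator is with $n/\log\log n$ observations.
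2. **At most sample sizes**, in the sense of logarithmic density, nothing is lost. For polynomial rates, the true parameter behaves like a draw from the posterior at the scale $\epsilon_n$. This gives coverage and optimality for every prior.
3. **If the estimator is asymptotically $N(0,\sigma^2)$**, the posterior is asymptotically within $\sigma\sqrt{2\log\log n/n}$ of the truth in probability, and within twice that almost surely. If the estimator is also symmetric, a Bernstein–von Mises theorem holds on logarithmic average.
4. **The rate and both constants are sharp**, and logarithmic averages cannot be replaced by ordinary ones.

Section 2 gives the first three conclusions and Section 3.1 the fourth. Section 3.2 turns from changing the sample size to changing the question. It replaces Ritov's Theorem 3.3.2 by an exact rate for any number of priors. The proofs are in the Appendix.

## 2 What every prior delivers

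### 2.1 Two meanings of "most parameters"

Let $X_1,X_2,\dots$ be i.i.d. from $P_\beta$, $\beta\in\mathcal B$. The sample space and $\mathcal B$ are standard Borel, and $\beta\mapsto P_\beta$ is a Markov kernel. The target $\theta=\theta(\beta)$ is a measurable function with values in a separable metric space $(\mathbb T,d)$. It may be the whole parameter or a single functional.

Fix a prior $\pi$. Write $\mathbb P$ and $\mathbb E$ for the joint law of $\beta\sim\pi$ and the data, $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and $\pi_n$ for the posterior. The posterior mass farther than $r$ from the truth is
$$Q_n(r)=\pi_n\{b:\ d(\theta(b),\theta(\beta))>r\}.$$

The proof of the persistence theorem shows that $\mathbb E\,Q_n(M_n\epsilon_n)\to0$ whenever $M_n\to\infty$. Here "most parameters" refers to an average over $\pi$, taken afresh for each $n$. We want one set of parameters, of prior probability one, that serves for all $n$.

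Let $\epsilon_n>0$ decrease to zero. Our assumption is that there are estimators $T_n=T_n(X_1,\dots,X_n)$ such that, for $\pi$-almost every $\beta$,
$$p_M(\beta):=\limsup_{n\to\infty}P_\beta\big(d(T_n,\theta(\beta))>M\epsilon_n\big)\longrightarrow0\qquad\text{as }M\to\infty.\tag{P}$$
A uniformly persistent estimator satisfies (P) under every prior.

The logarithmic average of a sequence is denoted by
$$\operatorname{Av}_N a_n=\frac1{H_N}\sum_{n\le N}\frac{a_n}{n},\qquad H_N=\sum_{n\le N}\frac1n .$$
It gives about the same weight to each doubling of the sample size.

### 2.2 Every posterior has the frequentist rate, but not at every sample size

**Theorem 1.** *Let $\pi$ be any prior for which (P) holds. Each of the following is true $P_\beta$-almost surely, for $\pi$-almost every $\beta$.*

*(a) There is $C(\beta)<\infty$ such that*
$$Q_n\big(C(\beta)\,\epsilon_{\lceil n/\log\log n\rceil}\big)\to0 .$$

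*(b) For $M=1,2,\dots$,*
$$\limsup_{N\to\infty}\operatorname{Av}_N Q_n(2M\epsilon_n)\le 2p_M(\beta).$$
*In particular, $\operatorname{Av}_NQ_n(M_n\epsilon_n)\to0$ for all sequences $M_n\to\infty$.*

*(c) Suppose also that $\lim_{L\to\infty}\limsup_n\epsilon_{Ln}/\epsilon_n=0$, as for any polynomial rate. Let $\phi_n(\cdot)=\phi_n(\cdot\,;X_1,\dots,X_n)$ be jointly measurable functions from $\mathbb T$ to $[0,1]$, with Lipschitz constants at most $\Lambda/\epsilon_n$ for a fixed $\Lambda$. Then*
$$\operatorname{Av}_N\Big[\phi_n(\theta(\beta))-\int\phi_n(\theta(b))\,\pi_n(db)\Big]\to0 .$$
*In (c), the null set may depend on the sequence $(\phi_n)$.*

Ritov's argument rests on the fact that, under $\mathbb P$, the truth and a posterior draw are interchangeable. Part (c) says that this remains so at the scale $\epsilon_n$ when the truth is held fixed and only one data sequence is observed. It is an analogue for parameters of the calibration theorem of Dawid (1982) for forecasts. A forecast is checked against the next observation, whereas a parameter is never observed. The posterior at time $Ln$ takes the place of that observation, and (b) shows that it is accurate enough to do so.

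**Corollary.** *Under the conditions of Theorem 1(c), the following hold $P_\beta$-almost surely for $\pi$-almost every $\beta$.*

*(i) Let $S_n\subset\mathbb T$ be any credible sets of level $1-\kappa$, with $d(\cdot,S_n)$ jointly measurable. For every $\eta>0$,*
$$\liminf_N\operatorname{Av}_N\mathbf 1\{d(\theta(\beta),S_n)\le\eta\epsilon_n\}\ge1-\kappa .$$
*The same bound holds for the frequentist coverage probabilities.*

*(ii) Let $\ell:[0,\infty)\to[0,1]$ be Lipschitz, and let $\hat\theta_n$ be a Bayes estimator for the loss $\ell(d/\epsilon_n)$. For any given competing estimators $T_n'$,*
$$\limsup_N\operatorname{Av}_N\big[\ell\big(d(\hat\theta_n,\theta)/\epsilon_n\big)-\ell\big(d(T'_n,\theta)/\epsilon_n\big)\big]\le0 .$$

*Proof.* For (i), apply (c) to $\phi_n(t)=\big(1-d(t,S_n)/(\eta\epsilon_n)\big)_+$, and use Fatou's lemma for the probabilities. For (ii), apply (c) to each of the two losses and compare their posterior expectations. ∎

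Kleijn (2021) also enlarges credible sets into confidence sets, under a remote contiguity condition on the prior. In (i) the prior is arbitrary, and the enlargement is an arbitrarily small fraction of the frequentist rate.

> **Technical Discussion 1: Priors that change with the sample size.**
>
> Theorem 1 needs a fixed prior, while the persistence theorem does not. The device behind part (a), the majority vote of Nemirovsky and Yudin (1983), also gives a finite-sample bound without this restriction.
>
> Suppose that $P_\beta(d(T_m,\theta)>r)\le p$ for all $\beta$. Compute $T_m$ on each of the first $k$ disjoint blocks of $m$ observations. Call $b$ *endorsed at radius $r$* if more than half of these values are within $r$ of $\theta(b)$. Two endorsed parameters share a block, so their targets are within $2r$ of each other.
>
> The event $B$ that the truth is not endorsed has probability at most $2^kp^{k/2}$. For $n\ge km$ we have $Q_n(2r)\le\mathbf 1_B+\mathbb P(B\mid\mathcal F_n)$. The martingale maximal inequality therefore gives, for every prior and $0<t\le1$,
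> $$\mathbb P\Big(\sup_{n\ge km}Q_n(2r)>t\Big)\le 2(4p)^{k/2}/t .$$
> Taking $k=m=1$, with a whole data set regarded as one observation, recovers the averaged conclusion of Section 2.1.

### 2.3 Every posterior is normal, on logarithmic average

Put $\lambda_n=\sqrt{2\log\log n/n}$ for $n\ge3$.

**Theorem 2.** *Let $\theta$ be real. Suppose that $\sqrt n(T_n-\theta(\beta))\Rightarrow N(0,\sigma^2(\beta))$ under $P_\beta$, for $\pi$-almost every $\beta$. Then the following hold for $\pi$-almost every $\beta$.*

*(a) For every $\eta>0$,*
$$Q_n\big((\sigma(\beta)+\eta)\lambda_n\big)\to0\ \text{ in $P_\beta$-probability},\qquad Q_n\big((2\sigma(\beta)+\eta)\lambda_n\big)\to0\quad P_\beta\text{-a.s.}$$

*(b) Suppose that $T_n$ is symmetric in the observations, and let $\nu_n$ be the law of $\sqrt n(\theta(b)-T_n)$ when $b\sim\pi_n$. Then $\operatorname{Av}_N\nu_n$ converges weakly to $N(0,\sigma^2(\beta))$, $P_\beta$-almost surely.*

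The estimator need not have moments, a linear expansion or an almost sure rate. For a smooth prior in a regular parametric model and an efficient $T_n$, part (b) holds without averaging, by the Bernstein–von Mises theorem. For a point mass prior and the sample mean, it is the almost sure central limit theorem of Brosamler (1988) and Schatte (1988). Theorem 2 covers every prior between these extremes.

**Example 1.** Fix $1/4<\alpha\le1$ and $c_0>0$. Let $\mathcal D$ be the set of densities on $[0,1]$ with
$$1/2\le f\le2,\qquad |f(x)-f(y)|\le c_0|x-y|^\alpha .$$
Let $\theta=\int f^2$. Take $K$ equal bins with $n^{1/(4\alpha)}\ll K\ll n$, and let $T_n$ be $K$ times the fraction of pairs of observations that share a bin.

This U-statistic has bias $O(K^{-2\alpha})$, and its degenerate part has variance $O(K/n^2)$. It is thus asymptotically normal with $\sigma^2=4\operatorname{var}_f f(X)$; see Bickel and Ritov (1988) and Laurent (1996). Theorems 1 and 2 and the Corollary apply to every prior on $\mathcal D$, with $\epsilon_n=n^{-1/2}$.

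## 3 What goes wrong with a single prior

### 3.1 The iterated logarithm is needed even for a coin

Consider any nondegenerate exponential family
$$P_\beta(dx)=e^{\beta t(x)-A(\beta)}P_0(dx),\qquad \beta\in[0,1],$$
with $A$ finite on a neighborhood of $[0,1]$. Coin tossing and the normal mean are examples. Let $\theta(\beta)=\beta$ and $\sigma^2(\beta)=1/A''(\beta)$. The maximum likelihood estimator is uniformly root-$n$ consistent, and it is asymptotically $N(0,\sigma^2(\beta))$ at interior points.

Let $\pi$ be the law of $\sum_{j\ge2}\xi_j\delta_j$, where $\delta_j=(j!)^{-2}$. The digits $\xi_j\in\{0,1\}$ are independent, and they equal 1 with probability $1/j$ for odd $j$ and $1/2$ for even $j$.

**Theorem 3.** *For $\pi$-almost every $\beta$, every $0<\eta<1$ and every $M<\infty$:*

*(a) $\displaystyle\limsup_n E_\beta Q_n\big((1-\eta)\sigma(\beta)\lambda_n\big)=1$;*

*(b) $\displaystyle\limsup_n Q_n\big(2(1-\eta)\sigma(\beta)\lambda_n\big)=1$, $P_\beta$-almost surely;*

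*(c) $\displaystyle\limsup_N\frac1N\sum_{n\le N}E_\beta Q_n(M/\sqrt n)=1$.*

The parameters at which this posterior is root-$n$ consistent thus have prior probability zero, contrary to the assertion of Ritov et al. (2014). The reason is that almost every parameter has infinitely many digits that the prior considers unlikely. At each of them the posterior prefers the likely value, well after the data have begun to point the other way.

Parts (a) and (b) show that both constants in Theorem 2 are exact. Part (c) shows that ordinary averages will not do in Theorem 1(b). The proof places the misplaced mass on one side of $\beta$, so they will not do for the coverage of widened equal-tailed intervals either.

**Example 2.** Theorem 1(a) is sharp for every polynomial rate. Fix $a>0$ and restrict the model to the support of $\pi$. Put $d(b,b')=\delta_j^{2a}$, where $j$ is the first digit at which $b$ and $b'$ differ. This is an ultrametric, and $d(b,b')\asymp|b-b'|^{2a}$.

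The support point nearest to the maximum likelihood estimate attains $\epsilon_n=n^{-a}$ uniformly. By Theorem 3(a), the posterior attains no rate faster than $(\log\log n/n)^a$, even in probability.

**Example 3.** The constants cannot be lowered in Example 1 either. Take a nonconstant $f_0$ that satisfies the constraints defining $\mathcal D$ with some slack. Let $f_\beta\propto f_0e^{\tau\beta f_0}$, with $\tau>0$ small. Along this exponential family $\theta(\beta)=\int f_\beta^2$ is increasing, and
$$\theta'(\beta)^2/A''(\beta)=4\operatorname{var}_\beta f_\beta(X)\cdot\operatorname{corr}^2_\beta\big(f_\beta(X),f_0(X)\big).$$
The correlation tends to one, uniformly in $\beta$, as $\tau\to0$. Theorem 3 therefore gives priors on $\mathcal D$ that come arbitrarily close to both constants.

### 3.2 The number of priors must grow with the sample size

The results above concern one target and parameters that are typical of the prior. We now ask for accuracy at every $f\in\mathcal D$ and for all the functionals
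$$\theta_{\gamma,w}(f)=\int_0^1f^{2\gamma}w,\qquad \gamma\in\Gamma,\quad w\text{ measurable},\ |w|\le1 .$$
Here $\Gamma$ is any nonempty compact subset of $(0,\infty)$, possibly a single point.

Allow the statistician a list of $J$ priors on $\mathcal D$, which may depend on $n$. She is told the functional and then chooses from the list. If $\hat\theta^{\,i}_{\gamma,w}$ is the posterior mean under the $i$th prior, the best she can guarantee is
$$R_n(J)=\inf_{\pi^1,\dots,\pi^J}\ \sup_{\gamma,w}\ \min_{i\le J}\ \sup_{f\in\mathcal D}\Big\{E_f\big(\hat\theta^{\,i}_{\gamma,w}-\theta_{\gamma,w}(f)\big)^2\Big\}^{1/2}.$$

**Theorem 4.** *For all $n,J\ge1$, with constants depending only on $\alpha$, $c_0$ and $\Gamma$,*
$$R_n(J)\asymp n^{-1/2}+\big(n^{1/(1+2\alpha)}+\log J\big)^{-\alpha}.$$

For $J=1$ this is the exponent of Ritov's Theorem 3.3.2, now without an $\varepsilon$ and with a matching upper bound. His proof treats the exchangeable prior on a set of perturbations, and ours treats every prior on $\mathcal D$. The failure of a single plug-in rule for large classes of linear functionals goes back to Bickel and Ritov (2003) and Ritov et al. (2014, Section 4).

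The new feature is the dependence on $J$. A list does not improve the rate until $\log J$ exceeds $n^{1/(1+2\alpha)}$ in order. It reaches the frequentist rate exactly when $\log J\gtrsim n^{1/(2\alpha)}$. In Ritov's range $1/4<\alpha<1/2$, the prior must therefore be given more bits about the question than there are observations.

## Appendix

## A Proofs

A statement holds $\mathbb P$-almost surely exactly when it holds $P_\beta$-almost surely for $\pi$-almost every $\beta$. Let $\mathcal F_\infty$ be the $\sigma$-field of all the observations, augmented by the $\mathbb P$-null sets.

Under (P), $T_n\to\theta$ in $\mathbb P$-probability, so $\theta$ is $\mathcal F_\infty$-measurable. Each probability $P_\beta(d(T_m,\theta)>r)$ is the almost sure limit of a relative frequency over disjoint blocks of $m$ observations. Hence $p_M(\beta)$ is $\mathcal F_\infty$-measurable. So is $\sigma(\beta)$ in Theorem 2, since it is determined by $\lim_nP_\beta(\sqrt n|T_n-\theta|>1)$.

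The first lemma is essentially that of Blackwell and Dubins (1962). Its use for transferring almost sure rates to posteriors follows Cifarelli et al. (2016) and Dolera and Regazzini (2019).

**Lemma 1.** *If the random variables $Y_n$ are uniformly bounded, then almost surely*
$$\limsup_n\mathbb E[Y_n\mid\mathcal F_n]\le\mathbb E[\limsup_nY_n\mid\mathcal F_\infty].$$
*In particular, if almost surely only finitely many of the events $B_n$ occur, then $\mathbb P(B_n\mid\mathcal F_n)\to0$ almost surely.*

*Proof.* For $n\ge m$, bound $Y_n$ by $\sup_{i\ge m}Y_i$. Apply martingale convergence in $n$, and then let $m\to\infty$. ∎

Part (i) of the next lemma is the standard step in almost sure limit theorems (Lacey and Philipp, 1990). The correlation bound behind part (ii) is of the kind found in Dembo, Kagan and Shepp (2001).

**Lemma 2.** *(i) If $|Z_n|\le1$ and $|\mathbb EZ_mZ_n|\le C\sqrt{m/n}$ for $m\le n$, then $\operatorname{Av}_NZ_n\to0$ almost surely.*

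*(ii) Let $h_n=h_n(\beta,X_1,\dots,X_n)\in[0,1]$ be symmetric in the observations, and put $a_n=\mathbb E[h_n\mid\beta]$. Then almost surely*
$$\operatorname{Av}_N(h_n-a_n)\to0,\qquad\operatorname{Av}_N\mathbb E[h_n-a_n\mid\mathcal F_n]\to0 .$$

*Proof.* (i) We have
$$\mathbb E(\operatorname{Av}_NZ_n)^2\le\frac{2C}{H_N^2}\sum_{n\le N}n^{-3/2}\sum_{m\le n}m^{-1/2}\le\frac{4C}{H_N}.$$
This is summable along $N_k=\lceil e^{k^2}\rceil$, which gives convergence along that sequence. The full sequence converges because $Z_n$ is bounded and $H_{N_{k+1}}/H_{N_k}\to1$.

(ii) Put $U_n=h_n-a_n$ and $V_n=\mathbb E[U_n\mid\mathcal F_n]$. For $m\le n$ take the first $k=\lfloor n/m\rfloor$ disjoint blocks of size $m$. Let $W_i$ be the conditional expectation of $U_n$ given $\beta$ and the $i$th block. Given $\beta$, the $W_i$ are independent and centered, and by symmetry they have the same law. Therefore
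$$0\le\mathbb E\Big(U_n-\sum_iW_i\Big)^2=\mathbb EU_n^2-k\,\mathbb EW_1^2,$$
so $\mathbb EW_1^2\le2m/n$.

If $|Y|\le1$ and $Y$ is a function of $(\beta,X_1,\dots,X_m)$, it follows that $|\mathbb EYU_n|=|\mathbb EYW_1|\le\sqrt{2m/n}$. Take $Y=U_m$ and then $Y=V_m$, and note that $\mathbb EV_mV_n=\mathbb EV_mU_n$. Part (i) applies to both sequences. ∎

### Proof of Theorem 1

**(a)** Let $p=e^{-16}/4$, and let $M(\beta)$ be the least positive integer $M$ with $p_M(\beta)<p$. It is almost surely finite, integer valued and $\mathcal F_\infty$-measurable. Martingale convergence gives
$$\pi_n\{b:M(b)=M(\beta)\}\to1\quad\text{a.s.}\tag{1}$$

For large $j$ put $k_j=\lfloor\frac14\log j\rfloor$ and $m_j=\lfloor2^j/k_j\rfloor$. Compute $T_{m_j}$ on $k_j$ disjoint blocks among the first $2^j$ observations. Let $B_j$ be the event that $\beta$ is not endorsed at radius $M(\beta)\epsilon_{m_j}$, in the sense of Technical Discussion 1. For almost every $\beta$ and all $j\ge j_0(\beta)$,
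$$P_\beta(B_j)\le(4p)^{k_j/2}=e^{-8k_j}\le e^8j^{-2}.$$
Thus almost surely only finitely many $B_j$ occur.

Let $j=j(n)$ satisfy $2^j\le n<2^{j+1}$. By Lemma 1, the posterior probability that $b$ is endorsed at radius $M(b)\epsilon_{m_j}$ tends to one. The truth is eventually endorsed as well. With (1) and the triangle inequality, this gives $Q_n(2M(\beta)\epsilon_{m_j})\to0$. Finally, $m_{j(n)}\ge\lceil n/\log\log n\rceil$ for large $n$, and $\epsilon_n$ is decreasing.

**(b)** Let $h_n(b)$ be the fraction of the $n!$ orderings of the sample for which $d(T_n,\theta(b))>M\epsilon_n$. It is symmetric in the observations, and
$$a_n:=\mathbb E[h_n(\beta)\mid\beta]=P_\beta\big(d(T_n,\theta)>M\epsilon_n\big).$$
If $d(\theta(b),\theta(\beta))>2M\epsilon_n$, then $h_n(b)+h_n(\beta)\ge1$. Hence
$$Q_n(2M\epsilon_n)\le h_n(\beta)+\mathbb E[h_n(\beta)\mid\mathcal F_n].$$
By Lemma 2(ii) and then Lemma 1,
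$$\limsup_N\operatorname{Av}_NQ_n(2M\epsilon_n)\le\limsup_na_n+\limsup_n\mathbb E[a_n\mid\mathcal F_n]\le p_M+\mathbb E[p_M\mid\mathcal F_\infty]=2p_M .$$

**(c)** Fix positive integers $L$ and $M$. Write $\Phi_n=\phi_n(\theta(\beta))$ and
$$D_n=\mathbb E[\Phi_n\mid\mathcal F_{Ln}]-\mathbb E[\Phi_n\mid\mathcal F_n].$$
Then $|D_n|\le1$, $D_m$ is $\mathcal F_{Lm}$-measurable, and $\mathbb E[D_n\mid\mathcal F_n]=0$. So $\mathbb ED_mD_n=0$ for $n\ge Lm$. Lemma 2(i), with $C=\sqrt L$, gives $\operatorname{Av}_ND_n\to0$.

The function $\phi_n$ is known at time $Ln$. By its Lipschitz property,
$$\big|\Phi_n-\mathbb E[\Phi_n\mid\mathcal F_{Ln}]\big|\le\int\big|\phi_n(\theta(\beta))-\phi_n(\theta(b))\big|\,\pi_{Ln}(db)\le2\Lambda M\frac{\epsilon_{Ln}}{\epsilon_n}+Q_{Ln}(2M\epsilon_{Ln}).$$
Apply (b) to the model whose observations are consecutive $L$-tuples, with estimators $T_{Ln}$ and rate $\epsilon_{Ln}$. This yields
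$$\limsup_N\Big|\operatorname{Av}_N\big(\Phi_n-\mathbb E[\Phi_n\mid\mathcal F_n]\big)\Big|\le2\Lambda M\limsup_n\frac{\epsilon_{Ln}}{\epsilon_n}+2p_M(\beta).$$
Let $L\to\infty$, and then $M\to\infty$. ∎

### Proof of Theorem 2

**(a)** To obtain the exact constant we replace the majority vote by an M-estimator of the block estimates, as in Minsker (2019).

Fix rationals $0<s'<s$ and $q>1$, and let $G=\{\beta:\sigma(\beta)\le s'\}$. Put $u=\sqrt2\,s$ and $t=\sqrt2/s$, and let $Z$ be standard normal. For $\sigma\le s'$,
$$Ee^{t(\sigma Z-u)}\le e^{(s'/s)^2-2}<e^{-1}.$$
Let $\psi(y)=c\tanh(y/c)$. As $c\to\infty$ it converges to $y$ locally uniformly, and $|\psi(y)|\le|y|$. By dominated convergence we can fix $c$ so large that
$$\sup_{\sigma\le s'}Ee^{t\psi(\sigma Z-u)}<e^{-1}.\tag{2}$$

For large $j$ put $n_j=\lfloor q^j\rfloor$, $k_j=\lceil\log j\rceil$ and $m_j=\lfloor n_j/k_j\rfloor$. Let $T^{(1)},\dots,T^{(k_j)}$ be the values of $T_{m_j}$ on disjoint blocks among the first $n_j$ observations. Let $\tilde T_j$ be the unique root $x$ of
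$$\sum_i\psi\big(\sqrt{m_j}(T^{(i)}-x)\big)=0.$$
With $Y_i=\sqrt{m_j}(T^{(i)}-\theta)$, monotonicity of $\psi$ gives
$$\sqrt{m_j}(\tilde T_j-\theta)\ge v\iff\sum_i\psi(Y_i-v)\ge0 .\tag{3}$$

Let $\beta\in G$ satisfy the normality assumption. For $v=u$, the probability of (3) is at most $(E_\beta e^{t\psi(Y_1-u)})^{k_j}$. The integrand is bounded and continuous. By (2), this bound is therefore eventually below $j^{-1-\zeta}$ for some $\zeta>0$. The lower tail is treated in the same way.

For $n_j\le n<n_{j+1}$ we have $u/\sqrt{m_j}\le(1+o(1))\sqrt q\,s\lambda_n$. The Borel–Cantelli lemma gives
$$|\tilde T_{j(n)}-\theta|\le qs\lambda_n\quad\text{eventually, almost surely on }G.\tag{4}$$

For any fixed $v>0$, the summands in (3) are bounded and i.i.d., with mean tending to $E\psi(\sigma Z-v)<0$. Since $k_j\to\infty$, Chebyshev's inequality, applied to both tails, gives
$$|\tilde T_{j(n)}-\theta|=o_{P_\beta}(\lambda_n).\tag{5}$$

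Apply Lemma 1 to the events $\{\beta\in G,\ |\tilde T_{j(n)}-\theta|>qs\lambda_n\}$, and note that $\pi_n(G)\to\mathbf 1_G$. We obtain, almost surely on $G$,
$$Q_n\big(qs\lambda_n+|\tilde T_{j(n)}-\theta(\beta)|\big)\to0 .$$
There are countably many triples $(s',s,q)$. Given $\beta$ and $\eta$, choose one with $\sigma(\beta)\le s'$ and $qs<\sigma(\beta)+\eta/2$. Then (5) gives the first assertion and (4) the second.

**(b)** Let $g:\mathbb R\to[0,1]$ be continuous, and put $h_n=g(\sqrt n(\theta-T_n))$. Then $\int g\,d\nu_n=\mathbb E[h_n\mid\mathcal F_n]$. Also $a_n=\mathbb E[h_n\mid\beta]$ converges to $a=\int g\,dN(0,\sigma^2(\beta))$, which is $\mathcal F_\infty$-measurable.

Lemma 1, applied to $\pm a_n$, gives $\mathbb E[a_n\mid\mathcal F_n]\to a$. Lemma 2(ii) then gives $\operatorname{Av}_N\int g\,d\nu_n\to a$. Let $g$ run through a countable convergence-determining class. ∎

### Proof of Theorem 3

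Fix $\beta$ with digits $(\xi_j)$, and write $\sigma=\sigma(\beta)$. Put
$$Z_n=\frac{\sigma}{\sqrt n}\sum_{i\le n}\big(t(X_i)-A'(\beta)\big),\qquad u=\frac{\sqrt n(b-\beta)}\sigma .$$
Then $E_\beta Z_n=0$ and $E_\beta Z_n^2=1$. The log-likelihood ratio of $b$ to $\beta$ is
$$uZ_n-\tfrac12u^2\sigma^2A''(\tilde b)\tag{6}$$
for some $\tilde b$ between $b$ and $\beta$. The function $A''$ is smooth and bounded away from zero on $[0,1]$.

*The posterior odds of one digit.* Let $I_j$ be the set of support points that agree with $\beta$ through digit $j$. Let $I_j'$ be the set of those that first differ from it at digit $j$. Put $e_j=1-2\xi_j$ and $s=\sqrt n\,\delta_j/\sigma$. The following estimates, as $j\to\infty$, are uniform over
$$1\le s\le\log j,\qquad|Z_n|\le\log j .$$

We have $\sum_{i>j}\delta_i\le2\delta_j/(j+1)^2$. Hence $u=O(s/j^2)$ on $I_j$, and $u=e_js+O(s/j^2)$ on $I_j'$. On both sets $\sigma^2A''(\tilde b)=1+O(\delta_j)$.

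On the rest of the support $|b-\beta|\ge\delta_{j-1}/2$. There $|u|\ge j^2/2$, so (6) is at most $-cj^4$ for some $c>0$. Since $\pi(I_j)\ge1/j!$, we conclude that
$$\pi_n(I_j\cup I_j')=1-o(1),\qquad\frac{\pi_n(I_j')}{\pi_n(I_j)}=\frac{\pi(I_j')}{\pi(I_j)}\exp\big\{e_jsZ_n-\tfrac12s^2+o(1)\big\}.\tag{7}$$

In this range $\log n\sim4j\log j$, so $\log\log n\sim\log j$. Every point of $I_j'$ is at distance $(1+o(1))\sigma s/\sqrt n$ from $\beta$, and all of them are on the same side of $\beta$. Put $x_j=(1-\eta/2)\sqrt{2\log j}$.

**(a) and (c).** By the second Borel–Cantelli lemma, almost every $\beta$ has $\xi_j=1$ for infinitely many odd $j$. For such $j$ the prior odds in (7) are $j-1$. If $1\le s\le x_j$, the logarithm of the posterior odds is at least
$$\big(1-(1-\eta/2)^2\big)\log j-|Z_n|\sqrt{2\log j}-o(1).$$
By Chebyshev's inequality, $E_\beta\pi_n(I_j')\to1$ along these $j$, uniformly over $1\le s\le x_j$.

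Let $N_j$ be the largest $n$ with $s\le x_j$. At $n=N_j$ we have $s\sim x_j$, which proves (a). For $N_j/\sqrt{\log j}\le n\le N_j$, the value of $s$ tends to infinity uniformly. These $n$ form a fraction $1-o(1)$ of $\{1,\dots,N_j\}$, which proves (c).

**(b)** For even $j$ the prior odds are one. Let $n_j$ be the least $n$ with $s\ge2x_j$, and let $s_j\sim2x_j$ be the corresponding value of $s$. Write $Z_{n_j}=Z_j'+Z_j''$, where $Z_j''$ is the contribution of the first $n_{j-2}$ observations. Then $E_\beta(Z_j'')^2=n_{j-2}/n_j=O(j^{-8})$, so $Z_j''\to0$ almost surely. The $Z_j'$, for large even $j$, are independent.

We use Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII). A standardized sum of $m$ i.i.d. variables with a moment generating function finite near zero exceeds $x$ with probability $\exp\{-(1+o(1))x^2/2\}$, when $x\to\infty$ and $x=o(\sqrt m)$. Hence
$$P_\beta\big(s_j/2+2\le e_jZ_j'\le s_j\big)=j^{-(1-\eta/2)^2+o(1)}.$$
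This is not summable over even $j$. Almost surely, then, $s_j/2+1\le e_jZ_{n_j}\le\log j$ for infinitely many even $j$.

Along these $j$ the odds in (7) are at least $e^{s_j+o(1)}$, so $\pi_{n_j}(I_j')\to1$. The distance of $I_j'$ from $\beta$ is $(2-\eta+o(1))\sigma\lambda_{n_j}$, which proves (b). ∎

### Proof of Theorem 4

Constants depend only on $\alpha$, $c_0$ and $\Gamma$. The functions $g^{2\gamma}$, for $g\in\mathcal D$ and $\gamma\in\Gamma$, are uniformly bounded and uniformly $\alpha$-Hölder.

**Lower bound.** Fix $\gamma\in\Gamma$ and any list of $J$ priors. Let $f_0=1$; any density satisfying the constraints with slack would serve as well. Fix a nonzero Lipschitz function $\chi$ on $\mathbb R$, supported in $[0,1]$, with $|\chi|\le1$ and $\int\chi=0$. For $\xi\in\{-1,1\}^K$ put
$$w_\xi(x)=\sum_{k=1}^K\xi_k\chi(Kx-k+1),\qquad f_\xi=f_0+aK^{-\alpha}w_\xi,\qquad\Delta_\xi(g)=\int w_\xi\,(g^{2\gamma}-f_0^{2\gamma}).$$
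For a small constant $a>0$, all the $f_\xi$ belong to $\mathcal D$. By the mean value theorem, $\Delta_\xi(f_\xi)\ge3c_1K^{-\alpha}$ for some $c_1>0$.

For any $g\in\mathcal D$ we have $\Delta_\xi(g)=\sum_k\xi_kv_k(g)$ with $|v_k(g)|\le CK^{-1-\alpha}$, because $\chi$ integrates to zero. By Hoeffding's inequality, $\Delta_\xi(g)>c_1K^{-\alpha}$ for at most a fraction $e^{-c_2K}$ of the sign vectors. Let
$$V_\xi=\max_{i\le J}\pi^i_n\{g:\Delta_\xi(g)>c_1K^{-\alpha}\}.$$
For every sample, the average of $V_\xi$ over $\xi$ is then at most $Je^{-c_2K}$.

The likelihood ratio of $f_\xi$ to $f_0$ has second moment at most $\exp(nK^{-2\alpha})$ under $f_0$. By the Cauchy–Schwarz inequality,
$$2^{-K}\sum_\xi(E_{f_\xi}V_\xi)^2\le J\exp(nK^{-2\alpha}-c_2K).$$
Take $K=\lceil C_1(n^{1/(1+2\alpha)}+\log J)\rceil$ with $C_1$ large. The right side is then at most $e^{-c_2K/2}$. So there is one $\xi$ such that, for all $i\le J$,
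$$E_{f_\xi}\int\Delta_\xi\,d\pi_n^i\le c_1K^{-\alpha}+CK^{-\alpha}e^{-c_2K/4}\le2c_1K^{-\alpha}.$$
All $J$ posterior means of $\theta_{\gamma,w_\xi}$ thus have bias of size at least $c_1K^{-\alpha}$ at $f_\xi$.

The term $n^{-1/2}$ is the usual two-point bound. The densities $f_0$ and $f_0+an^{-1/2}\chi$ give samples with bounded $\chi^2$-divergence, and their values of $\theta_{\gamma,\chi}$ differ by at least a constant times $n^{-1/2}$.

**Upper bound with one prior.** We use a net prior, as in Ghosal, Ghosh and van der Vaart (2000). Let $\rho=n^{-\alpha/(1+2\alpha)}$. The class $\mathcal D$ contains a $\rho$-net for the uniform norm with at most $\exp(C\rho^{-1/\alpha})=\exp(Cn\rho^2)$ points (Kolmogorov and Tikhomirov, 1959). Take the uniform prior on this net.

Write $L_g$ for the likelihood, and let $g_0$ be a net point nearest to $f$. Then $\pi_n\{g\}\le\min(1,L_g/L_{g_0})\le(L_g/L_{g_0})^{1/4}$. Hölder's inequality gives
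$$E_f\pi_n\{g\}\le\Big(\int\sqrt{fg}\Big)^{n/2}\Big(\int f^2/g_0\Big)^{n/4}\le\exp\big(-n\|f-g\|_2^2/32+n\rho^2/2\big).$$
Summing over the net, $E_f\pi_n\{\|g-f\|_2>C'\rho\}\le e^{-n\rho^2}$ for large $C'$. Hence $E_f\int\|g-f\|_2^2\,d\pi_n\le C\rho^2$. All the functionals are uniformly Lipschitz in $L_2$, so
$$R_n(J)\le R_n(1)\le Cn^{-\alpha/(1+2\alpha)}.\tag{8}$$

**A root-$n$ estimator for each functional.** The construction follows Birgé and Massart (1995) and Laurent (1996), arranged so that $w$ need not be smooth. We may assume $n\ge4$.

From the first half of the sample form a histogram with $\lceil n^{1/(1+2\alpha)}\rceil$ bins, and truncate it to $[1/2,2]$ to get $\tilde f$. Binomial moment bounds give $E_f\int|\tilde f-f|^6\le C\rho^6\le C/n$, since $\alpha>1/4$. Taylor's formula at $\tilde f$ gives
$$wf^{2\gamma}=a_0+a_1f+a_2f^2+O(|f-\tilde f|^3),$$
where $a_0,a_1,a_2$ are uniformly bounded functions determined by the first half of the sample.

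Condition on that half. The integral $\int a_0$ is known, and $\int a_1f$ is estimated by a sample mean over the second half. For the quadratic term, let a bar denote averaging over each of $n$ equal bins. Average the kernel
$$n\,(2a_2-\bar a_2)(x)\,\mathbf 1\{x\text{ and }y\text{ share a bin}\}$$
over ordered pairs of distinct observations in the second half. The expectation of this average is
$$\int(2a_2-\bar a_2)f\bar f=\int a_2f^2-\int a_2(f-\bar f)^2=\int a_2f^2+O(n^{-2\alpha}).$$
The kernel has second moment $O(n)$, and its expectations given either argument are bounded. The variance of the average is therefore $O(1/n)$. The resulting estimator has mean squared error at most $C/n$, uniformly in $f$, $\gamma$ and $w$.

**A prior for each functional.** We use a least favorable prior (Wald, 1950). The Bayes risk $r(\pi)$ under squared error is an infimum of continuous affine functions of $\pi$. Since $\mathcal D$ is compact in the uniform norm, $r$ attains its maximum at some $\pi^*$. By the previous step, $r(\pi^*)\le C/n$.

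Fix $f$, and let $T^t$ be the Bayes estimator for the prior $(1-t)\pi^*+t\delta_f$. Then
$$r(\pi^*)\ge r\big((1-t)\pi^*+t\delta_f\big)\ge(1-t)r(\pi^*)+tE_f\big(T^t-\theta_{\gamma,w}(f)\big)^2 .$$
As $t\downarrow0$, $T^t$ converges boundedly to the posterior mean under $\pi^*$. That posterior mean therefore has risk at most $C/n$ at every $f\in\mathcal D$.

**Sharing priors among functionals.** Given $w$ and $K$, we construct $w'$ equal to $\pm1$ on each of $K$ equal bins. Put $W(x)=\int_0^x(w-w')$. Proceeding from the left, set $w'=1$ on a bin if $W\ge0$ at its left end, and $w'=-1$ otherwise. This is first-order sigma–delta quantization; see Daubechies and DeVore (2003). By induction, $|W|\le2/K$ everywhere.

Let $h=g^{2\gamma}$ with $g\in\mathcal D$, and let $h_K$ be its linear interpolant on the grid. Then $|h-h_K|\le CK^{-\alpha}$ and $|h_K'|\le CK^{1-\alpha}$. Integration by parts gives
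$$\Big|\int(w-w')h\Big|\le CK^{-\alpha}+|W(1)h_K(1)|+\int|Wh_K'|\le C'K^{-\alpha}.$$

Choose also at most $K$ points of $\Gamma$ such that every $\gamma\in\Gamma$ is within $C/K$ of one of them. Every $\theta_{\gamma,w}$ is then within $CK^{-\alpha}$, uniformly on $\mathcal D$, of one of at most $K2^K\le4^K$ fixed functionals. The same bound holds for their posterior means under any prior on $\mathcal D$.

For $J\ge4$ take $K=\lfloor\log_4J\rfloor$, and list the least favorable priors of these functionals. This gives
$$R_n(J)\le C\big(n^{-1/2}+(\log J)^{-\alpha}\big).$$
Together with (8), this is the upper bound. ∎
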